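# The price of immunizing Linear Programming problems with generic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski observed that protecting the NETLIB problems against relative errors of size $\epsilon$ in their "ugly" coefficients costs very little. We ask what immunization costs for an arbitrary linear program whose $N$ uncertain inequality coefficients are generic. This means that each carries a random factor in $[1/2,2]$ whose logarithm has conditional density at most $\phi$. For integer base data of length $L$, there is $K_*=O(\phi N(L+\log\kappa^{-1})/\kappa)$ such that, with probability at least $1-\kappa$, two statements hold for all $\epsilon\le1/K_*$. A nonempty bounded feasible set, contracted by the factor $1-\epsilon K_*$ towards a suitable point, consists of reliable solutions. A solvable problem loses at most the fraction $\epsilon K_*$ of its optimal value. The order of $K_*$ is exact, including the factor $L$. In contrast, when variables have no upper bounds, local repair of the nominal solution can be impossible at exponentially small $\epsilon$, however the coefficients are changed within 1%.

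## 1 Introduction

Consider the toy problem
$$\text{minimize } -x_2\quad\text{s.t.}\quad a\,x_1\le x_2,\quad a'x_2\le x_1,\quad 0\le x_1,x_2\le1,$$
with $a=1.250013$ and $a'=0.799987$. Since $aa'<1$, its optimal value is $-1$. Following Ben-Tal and Nemirovski [4], regard the "ugly reals" $a,a'$ as uncertain, and require feasibility whenever they change by at most $\epsilon=0.01\%$. Since $(1+\epsilon)^2aa'>1$, only $x=0$ survives. Immunization costs 100% of the optimal value.

Nothing similar happens in the case study of [4]. There the price of protection against 0.1% errors never exceeds 1%, even for problems whose nominal solutions are extremely unreliable. Is this a property of those particular models?

The example suggests another explanation. Its price is positive only when $(1+\epsilon)^{-2}<aa'\le1$, so the digits of $a$ and $a'$ have to conspire. A large problem, however, has exponentially many subsystems in which such a coincidence could occur, and optimization might seek them out. We therefore ask:

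> *Let the structure of a problem and the leading digits of its uncertain coefficients be arbitrary, and let the remaining digits be random. How much of the feasible set, and of the optimal value, can immunization destroy?*

We determine the worst case up to absolute constants (Theorems 2.2, 3.1 and 3.2). We also show that the answer to the other question of [4], whether a small correction makes the nominal solution reliable, depends on the scale in which corrections are measured (Theorems 3.1 and 3.4).

Three lines of earlier work are related.

- *Perturbation theory* describes the price to first order in terms of the solution of the given problem [11, 14], or bounds it through Renegar's condition number [15]. It does not say that these quantities are small. Renegar's number is infinite for 71% of the NETLIB problems before preprocessing [13].
- *Smoothed analysis*, including the idea of relative perturbations, is due to Spielman and Teng [17]. Dunagan, Spielman and Teng [9] bound Renegar's number when all entries, zeros included, receive additive Gaussian noise. Here zeros, equations, bounds and structural coefficients stay exact, so that number may be infinite with probability one. For noise preserving sparsity, the closest result we know is that of Cheung and Cucker [8], who bound componentwise condition numbers of determinants, inverses and linear equations. Theorem 3.1 gives an analogue for optimal values of linear programs. Theorem 3.4 shows that optimal solutions have no such stability.
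- *Isolation results* show that noise stabilizes the optimal solutions of binary problems [3, 10] and the optimal policies of deterministic mean-payoff games [12]. We take from Beier and Vöcking [3] the use of a density bound and the practice of exposing one coefficient at a time. We do not assume independence, whose realism for such data is questioned in [2].

Section 2 treats the feasible set. Section 3 treats the optimal value, the lower bounds and local corrections. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Quantifying the effect of immunization on the feasible set

### 2.1 Reliable solutions and generic data

We study the problem
$$\text{minimize } c^Tx\quad\text{s.t.}\quad Ax\le b,\quad x\in X=\{x:\ Ex=e,\ \ell\le x\le u\}.\tag{LP}$$
Bounds may be infinite. Let $P$ be the feasible set, $\mathrm{Opt}$ the optimal value, and $s_i(x)=b_i-\sum_ja_{ij}x_j$ the $i$-th slack. The entries $a_{ij}$ with $j\in J_i$ are *uncertain*, and $N\ge1$ is their total number.

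Fix a tolerance $\delta\ge0$ and put $\delta_i=\delta\max[1,|b_i|]$. The *reliable* solutions of [4] form the set
$$P_\epsilon=\Big\{x\in P:\ \epsilon\sum_{j\in J_i}|a_{ij}||x_j|\le s_i(x)+\delta_i\ \ \forall i\Big\}.$$
Minimizing $c^Tx$ over $P_\epsilon$ is the interval robust counterpart (IRC), which originates in [16]. Its value is denoted by $\mathrm{Opt}_\epsilon$. The difference $\mathrm{Opt}_\epsilon-\mathrm{Opt}$ is the price of immunization, or of robustness [6].

Let $\phi\ge2$.

> *The problem is **$\phi$-generic** if its uncertain entries are $a_{ij}=\bar a_{ij}\xi_{ij}$, where the $\bar a_{ij}\ne0$ are fixed, the $\xi_{ij}\in[1/2,2]$ are random, and each $\ln\xi_{ij}$ has density at most $\phi$ given all the other factors. All other data are fixed.*

The *base data* are the data at $\xi\equiv1$. The random factors are part of the nominal problem and are known to whoever solves it. Immunization protects against further errors of relative size $\epsilon$.

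For integer base data we define the length as follows. Write all the constraints as $Gx\le h$, with each equation as two inequalities, and put
$$D=\begin{pmatrix}G&h\\c^T&0\end{pmatrix}.$$
Let $d$ be the number of rows plus the number of columns of $D$, and let $\bar D_k$ be its columns at $\xi\equiv1$. The *length* is
$$L=d+N\log_2(16\phi)+\sum_k\log_2\big(1+\|\bar D_k\|_1\big).$$
The middle term accounts for the leading digits of the factors.

### 2.2 The shrinkage index

Suppose that $P$ is nonempty and compact. Put
$$U_j=\max_{x\in P}|x_j|,\qquad S_i=\max_{x\in P}s_i(x),\qquad K_{ij}=\frac{|a_{ij}|\,U_j}{S_i+\delta_i},$$
where $0/0=0$ and a positive number divided by $0$ is $+\infty$. We call
$$K=\sum_i\sum_{j\in J_i}K_{ij}$$
the *shrinkage index*. If $P$ is empty or unbounded, we set all $K_{ij}=0$.

**Proposition 2.1** *Let $X$ be any closed convex set, let $P$ be nonempty and compact, and let $K<\infty$. There is $x^\circ\in P$ such that*
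$$(1-\theta)P+\theta x^\circ\subset P_\epsilon\qquad\text{whenever }\ \epsilon K\le\theta\le1.\tag{1}$$

**Proof.** If $K=0$, then $P_\epsilon=P$. Otherwise let $K_i=\sum_{j\in J_i}K_{ij}$, let $x^i$ maximize $s_i$ on $P$, and put $x^\circ=\sum_i(K_i/K)x^i$. A point $z$ of the left hand side of (1) lies in $P$ and satisfies
$$s_i(z)+\delta_i\ \ge\ \theta\frac{K_i}{K}S_i+\delta_i\ \ge\ \epsilon K_i(S_i+\delta_i)\ =\ \epsilon\sum_{j\in J_i}|a_{ij}|U_j.\qquad\blacksquare$$

Thus, for all objectives at once, the price is at most $\epsilon K$ times the range of the objective on $P$, provided that $\epsilon K\le1$.

The index is not far from necessary. If the inclusion in (1) holds with $\theta=1/4$ and some $x^\circ\in P$, then $P_\epsilon$ contains, for each $j$, a point with $|x_j|\ge U_j/2$. Hence $\epsilon K\le2N$.

### 2.3 The index of a generic problem

**Theorem 2.2** *Let the problem be $\phi$-generic.*

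(a) *Let $\delta>0$, let $X$ be any compact convex set, and let the data be real. Suppose that $B\ge\delta$ and that always $|a_{ij}x_j|\le B\max[1,|b_i|]$ for $x\in X$, $j\in J_i$. Then*
$$\mathbf E\,K\le N\big(1+20\,\phi\ln(2B/\delta)\big).$$

(b) *Let $\delta\ge0$, let* (LP) *have integer base data, and let $0<\kappa\le1/2$. Put $\Lambda=L+\log_2(2/\kappa)$. With probability at least $1-\kappa$,*
$$K\le200\,\phi N\Lambda/\kappa.$$

The idea is to bound $K_{ij}$ by the logarithmic derivative of a function that changes direction at most once as $a_{ij}$ varies. The number of bases met on the way then plays no role.

**Lemma 2.3** *Let $X$ be closed and convex, and fix an uncertain entry $(i,j)$ of a $\phi$-generic problem. Put*
$$W=\sup_{x\in P}|x_j|\,(s_i(x)+\delta_i),\qquad\sup\emptyset=0.$$

(i) *If $P$ is nonempty and compact, then $\frac15U_j(S_i+\delta_i)\le W\le U_j(S_i+\delta_i)$.*

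(ii) *Almost surely $K_{ij}<\infty$.*

(iii) *If $0<w_-<w_+$, then $\mathbf E\big[K_{ij}\mathbf 1\{w_-<W<w_+\}\big]\le10\,\phi\ln(w_+/w_-)$.*

**Proof.** (i) The upper bound is clear, and we may assume that $S:=S_i+\delta_i>0$. Let $p$ maximize $|x_j|$ on $P$, let $q$ maximize $s_i$, and let $m=(p+q)/2$. Then $|q_j|\le W/S$. Since $s_i(m)+\delta_i\ge S/2$, also $|m_j|\le2W/S$. Hence $U_j=|2m_j-q_j|\le5W/S$.

For (ii) and (iii), condition on all factors except $\xi_{ij}$. The set $Q$ defined by $X$ and by the rows other than the $i$-th is then fixed.

(ii) If $K_{ij}=\infty$, then $S_i=0$ and some feasible point has $x_j\ne0$. Suppose this occurs with $x_j>0$ at two values $a<a'$ of $a_{ij}$. The point feasible for $a'$ is then feasible for $a$ with positive slack, a contradiction. The case $x_j<0$ is symmetric. So $K_{ij}=\infty$ for at most two values of $a_{ij}$.

(iii) Regard everything as a function of $t=\ln\xi_{ij}$. For $x\in Q$, let $\psi_x(t)=|x_j|(s_i(x)+\delta_i)$ if $s_i(x)\ge0$, and $\psi_x(t)=0$ otherwise. Each $\psi_x$ is monotone. Therefore $W=\sup_{x\in Q}\psi_x$ is the maximum of a nonincreasing and a nondecreasing function, and so is
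$$g(t)=\ln\min\big[w_+,\max[w_-,W(t)]\big].$$
Such a function is first nonincreasing and then nondecreasing. It is differentiable almost everywhere, and
$$\int|g'(t)|\,dt\le2\ln(w_+/w_-).\tag{2}$$

Consider a point $t$ at which $g$ is differentiable, $P$ is nonempty and compact, and $w_-<W<w_+$. Let $x$ attain $W(t)$. Move $t$ slightly in the direction in which the slack of $x$ grows. There $g\ge\ln\psi_x$, with equality at the starting point. Comparing one-sided derivatives and using (i), we get
$$|g'(t)|\ \ge\ \frac{|a_{ij}x_j|}{s_i(x)+\delta_i}\ =\ \frac{|a_{ij}|W}{(s_i(x)+\delta_i)^2}\ \ge\ \frac{|a_{ij}|W}{(S_i+\delta_i)^2}\ \ge\ \frac{K_{ij}}5.$$
The conditional density of $t$ is at most $\phi$, so (2) gives the claim. ∎

**Lemma 2.4** *In the setting of Theorem* 2.2(b), *with probability at least $1-\kappa/2$ every nonzero minor of $D$ has modulus in $[2^{-2\Lambda},2^\Lambda]$.*

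**Proof.** Every minor is at most $\prod_k2(1+\|\bar D_k\|_1)\le2^L$ in modulus.

A minor is a polynomial $p$ in the factors, with integer coefficients, and is affine in each factor. Suppose that $p\not\equiv0$. Each factor $\xi$ has conditional density at most $2\phi$. So, conditionally on the other factors and for every real $z$,
$$\mathbf E|\xi-z|^{-1/2}\le2\phi\int_{|v|\le1/(4\phi)}|v|^{-1/2}dv=4\sqrt\phi.$$
If $p=p_0+\xi p_1$, where $p_0,p_1$ do not involve $\xi$ and $p_1\not\equiv0$, this gives $\mathbf E|p|^{-1/2}\le4\sqrt\phi\ \mathbf E|p_1|^{-1/2}$. After at most $N$ such steps we reach a nonzero integer. Hence $\mathbf E|p|^{-1/2}\le(16\phi)^{N/2}$, and
$$\Pr\{|p|<2^{-2\Lambda}\}\le2^{-\Lambda}(16\phi)^{N/2}.$$
Summing over at most $2^d$ minors gives at most $2^{L-\Lambda}=\kappa/2$. ∎

**Proof of Theorem 2.2.** (a) If $K_{ij}>1$, then $\delta_i\le S_i+\delta_i<|a_{ij}|U_j\le(B/\delta)\delta_i$. Since $U_j\delta_i\le W\le U_j(S_i+\delta_i)$, it follows that
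$$\frac{\delta_i^2}{2|\bar a_{ij}|}<W<\frac{2(B/\delta)^2\delta_i^2}{|\bar a_{ij}|}.$$
Lemma 2.3(iii) gives $\mathbf EK_{ij}\le1+20\phi\ln(2B/\delta)$. Now sum over the uncertain entries.

(b) The index is nonincreasing in $\delta$, so let $\delta=0$. Let $\mathcal G$ be the event of Lemma 2.4. By Cramer's rule, each nonzero coordinate or slack of a vertex of $P$ is, up to sign, a ratio of two minors of $D$.

If $\mathcal G$ occurs and $0<K_{ij}<\infty$, we therefore have $U_j,S_i\in[2^{-3\Lambda},2^{3\Lambda}]$. Lemma 2.3(i) then gives $2^{-7\Lambda}<W<2^{7\Lambda}$. By parts (ii) and (iii) of the same lemma,
$$\mathbf E[K\mathbf 1_{\mathcal G}]\le140(\ln2)\,\phi N\Lambda\le100\,\phi N\Lambda.$$
Markov's inequality completes the proof. ∎

**Remark.** At a polynomial cost, one can immunize without knowing which coefficients are uncertain. Let $P$ be a polytope, and let $M\ge1$ of its inequalities, bounds included, have slacks $s_k$ not identically zero on $P$. The analytic center $x^c$ maximizes $\sum_k\ln s_k$. Its standard optimality condition reads $\sum_ks_k(x)/s_k(x^c)\le M$ for $x\in P$, so $s_i(x^c)\ge S_i/M$. The proof of Proposition 2.1 then gives the inclusion (1) with $x^\circ=x^c$ whenever $M\epsilon K\le\theta\le1$.

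## 3 The price of immunization

### 3.1 The upper bound

In [4] the price is measured relative to $|\mathrm{Opt}|$, which may be much smaller than the range of the objective. That paper also introduces the *local robust counterpart* (LRC). It adds to (IRC) the constraints
$$|x_j-x_j^*|\le\omega d_j\quad\forall j,$$
where $x^*$ is a nominal optimal solution and $d_j$ is the largest of $|x_j^*|$ and the moduli of the finite bounds on $x_j$.

**Theorem 3.1** *Let* (LP) *be $\phi$-generic with integer base data. Let $\delta\ge0$, $0<\kappa\le1/2$ and*
$$K_*=C\,\phi N\big(L+\log_2\kappa^{-1}\big)/\kappa.$$
*With probability at least $1-\kappa$, either* (LP) *has no optimal solution, or*
$$\mathrm{Opt}_\epsilon-\mathrm{Opt}\le\epsilon K_*|\mathrm{Opt}|\qquad\text{for all }\ 0\le\epsilon\le1/K_*.\tag{3}$$
*If all variables have finite lower and upper bounds, then on the same event* (3) *also holds for the value of* (LRC), *for every optimal $x^*$ and every $\omega\ge\epsilon K_*$.*

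**Proof.** It suffices to treat $\delta=0$. Let $\Lambda$ be as in Theorem 2.2 and let $R=2^{\lceil3\Lambda\rceil}$. Consider the systems
$$P^-=\{x:\ Gx\le h,\ c^Tx\le0,\ \|x\|_\infty\le R\},$$
$$P^+=\{(x,\tau):\ Gx\le\tau h,\ c^Tx=1,\ \|x\|_\infty\le R\tau\}.$$
Both are $\phi$-generic, with the same $N$ uncertain entries, and both have length $O(\Lambda)$. Apply Theorem 2.2(b) to each with $\kappa/4$ in place of $\kappa$, and apply Lemma 2.4 to (LP). For a suitable $C$, with probability at least $1-\kappa$ both indices are at most $K_*/2$ and $\mathcal G$ occurs.

Assume this, and let (LP) be solvable. Its optimal face contains a minimal face of $P$, which is the solution set of a subsystem of $Gx=h$. By Cramer's rule there is an optimal $x^*$ with $\|x^*\|_\infty\le R$. If all bounds are finite, every optimal $x^*$ has this property. Put $\theta=\epsilon K_*/2\le1/2$.

*Case $\mathrm{Opt}\le0$.* Here $x^*\in P^-$. Proposition 2.1 gives $x^\circ\in P^-$ such that $z=(1-\theta)x^*+\theta x^\circ$ is reliable. Since $c^Tx^\circ\le0$, we have $c^Tz\le\mathrm{Opt}+\theta|\mathrm{Opt}|$.

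*Case $\mathrm{Opt}>0$.* Every $(x,\tau)\in P^+$ has $\tau>0$ and $x/\tau\in P$, so $\tau\le\tau^*:=1/\mathrm{Opt}$. Thus $P^+$ is compact, and it contains $(\tau^*x^*,\tau^*)$. Proposition 2.1 gives $(x^\circ,\tau^\circ)\in P^+$ such that
$$(x,\tau)=(1-\theta)(\tau^*x^*,\tau^*)+\theta(x^\circ,\tau^\circ)$$
is reliable for $P^+$. By homogeneity, $z=x/\tau$ is reliable for (LP), and
$$c^Tz=1/\tau\le\mathrm{Opt}/(1-\theta)\le(1+2\theta)\,\mathrm{Opt}.$$
Also, $z$ is a convex combination of $x^*$ and $x^\circ/\tau^\circ\in P$. The weight of the latter point is $\theta\tau^\circ/\tau\le\theta$.

This proves (3). In both cases $|z_j-x_j^*|\le\theta(u_j-\ell_j)\le\epsilon K_*d_j$ when the bounds are finite. ∎

### 3.2 The bounds cannot be improved

The factor $L$ entered through a crude estimate of minors, and nothing similar appears for linear equations [8]. Nevertheless it is necessary. Write $\rho_r=2^{2^r}$.

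**Theorem 3.2** *Let $r\ge1$ be an integer. The following problems exist. Both have integer base data, and always have a nonempty bounded feasible set and $\mathrm{Opt}<0$.*

(a) *Given $N\ge1$, $\phi\ge2$ and $0<\kappa\le1/2$ with $\phi N/\kappa\le\rho_r$, there is a $\phi$-generic problem with $N$ uncertain entries and $L=O(2^r+N\log\phi)$ such that, with probability at least $\kappa$,*
$$\frac{\mathrm{Opt}_\epsilon-\mathrm{Opt}}{|\mathrm{Opt}|}\ge\frac12\min\Big[1,\ \frac{\epsilon\,\phi N2^r}{64\,\kappa}\Big]\qquad\text{for all }\ \epsilon>0,\ \ 0\le\delta\le\frac{\epsilon}{8\rho_r^2}.$$

(b) *There is a problem with $O(r^2)$ variables, constraints and nonzero entries, with no equations and with every nonzero entry of $A$ uncertain, such that for $\delta=0$ and all factors with $|\ln\xi_{ij}|\le\sigma:=1/(300r^3)$,*
$$\frac{\mathrm{Opt}_\epsilon-\mathrm{Opt}}{|\mathrm{Opt}|}\ge\frac12\min\big[1,\ 2^{r-1}\epsilon\big]\qquad\text{for all }\epsilon>0.$$

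For $2^r\ge N\log_2\phi$, part (a) matches Theorem 3.1 up to an absolute constant. Part (b) rules out any bound polynomial in the dimensions and $\phi$ alone, even when no nonzero entry of $A$ is exact.

**An amplifier.** Both problems use repeated squaring, with each squaring replaced by a small linear system that is accurate over a doubly exponential range. The system adapts the folding construction of Ben-Tal and Nemirovski [5], with hyperbolic rotations in place of Euclidean ones. Similar recursions occur in [1].

Let $q=6r$. For $1\le k\le r$, let $\Sigma_k$ be the following system in nonnegative variables $u_0,v_0,\dots,u_k,v_k,w$:
$$u_l\le\rho_lu_{l+1},\quad u_l\le\rho_lv_{l+1},\quad u_l+\rho_l^2v_l\le\rho_l(u_{l+1}+v_{l+1})\qquad(0\le l<k),$$
$$w\le2u_0,\quad w\le2v_0,\quad 2pq\,w\le p^2u_0+q^2v_0\qquad(p=q/2,\dots,2q).$$
Allow each coefficient to be multiplied by an arbitrary factor in $[e^{-\sigma},e^\sigma]$. Let $f_k(w)$ be the least $v_k$ among solutions with $u_k=1$ and the given $w$, or $+\infty$ if there is none. The function $f_k$ is convex and nondecreasing. Put $F=f_r\circ\dots\circ f_1$, with $f_k(+\infty)=+\infty$.

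**Lemma 3.3** *For $w_0\in[1,2]$ and $s\ge0$,*
$$\rho_r^{-2}\le F(w_0)\le\rho_r^2,\qquad F((1+s)w_0)\ge(1+2^{r-1}s)\,F(w_0).$$

**Proof.** *Step 1: the unperturbed system.* The numbers $u'=u_l/\rho_l$ and $v'=\rho_lv_l$ satisfy $u'\le\min[u_{l+1},v_{l+1}]$ and $u'+v'\le u_{l+1}+v_{l+1}$. Hence $u_lv_l=u'v'\le u_{l+1}v_{l+1}$.

If $\max[u_0,v_0]\ge4\min[u_0,v_0]$, then $w\le2\min[u_0,v_0]\le\sqrt{u_0v_0}$. Otherwise $t_*=\sqrt{v_0/u_0}$ lies in $[1/2,2]$, within $1/(2q)$ of some $t=p/q$. Then
$$w\le\frac{tu_0+v_0/t}{2}=\sqrt{u_0v_0}\Big(1+\frac{(t-t_*)^2}{2tt_*}\Big).$$
In either case every solution has $w\le\big(1+\frac1{2q^2}\big)\sqrt{u_kv_k}$.

Conversely, let $v_k/u_k\in[\rho_k^{-2},\rho_k^2]$. Define successively
$$u_l=\rho_l\min[u_{l+1},v_{l+1}],\qquad v_l=\max[u_{l+1},v_{l+1}]/\rho_l.$$
The product is preserved, and $v_l/u_l\in[\rho_l^{-2},\rho_l^2]$ because $\rho_{l+1}=\rho_l^2$. In particular $v_0/u_0\in[1/4,4]$, and every $w\in[0,\sqrt{u_kv_k}]$ completes a solution.

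*Step 2: perturbations.* Arrange the variables in layers $(u_k,v_k),\dots,(u_0,v_0),w$, numbered $0,\dots,k+1$. Each inequality bounds a nonnegative combination of one layer by a nonnegative combination of the preceding layer. Dividing layer $m$ by $e^{2\sigma m}$ therefore turns a solution of the perturbed system into a solution of the unperturbed one, and vice versa.

Put $\alpha=1/(6r)$. Then $2\sigma(k+1)+\frac1{2q^2}\le\alpha^2$, and Step 1 gives
$$e^{-2\alpha^2}w^2\le f_k(w)\le e^{2\alpha^2}w^2\qquad\text{whenever }\ \big|\log_2(e^{2\alpha^2}w^2)\big|\le2^{k+1}.\tag{4}$$

*Step 3: the orbit.* Let $w_k=f_k(w_{k-1})$ and $\lambda=2\alpha^2/\ln2\le1/12$. We claim that $|\log_2w_k|+\lambda\le2^k(1+\lambda)$. This holds for $k=0$. If it holds for $k-1$, then for $w\in[(1-\alpha)w_{k-1},w_{k-1}]$,
$$\big|\log_2(e^{2\alpha^2}w^2)\big|\le2^k(1+\lambda)+1\le2^{k+1}.$$
So (4) applies on this interval. It yields $|\log_2w_k|\le2|\log_2w_{k-1}|+\lambda$, which proves the claim. The bounds on $F(w_0)=w_r$ follow.

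*Step 4: amplification.* At $w=w_{k-1}$, convexity, (4) and the inequality $e^{4\alpha^2}\le1+5\alpha^2$ give
$$\frac{f_k((1+s)w)}{f_k(w)}-1\ \ge\ \frac s\alpha\Big(1-\frac{f_k((1-\alpha)w)}{f_k(w)}\Big)\ \ge\ \frac s\alpha\big(1-e^{4\alpha^2}(1-\alpha)^2\big)\ \ge\ 2(1-3\alpha)s.$$
Compose these inequalities, using monotonicity and $(1-3\alpha)^r\ge1/2$. ∎

**Proof of Theorem 3.2.** Take nonnegative variables $\tau,y_0,\dots,y_r$ with the bound $y_r\le1$, and minimize $-\tau$. For $k=1,\dots,r$, impose a copy of $\Sigma_k$ with $(u_k,v_k,w)=(\tau,y_k,y_{k-1})$ and with its own auxiliary variables.

Suppose that further constraints amount to $y_0\ge w_0\tau$, where $w_0\in[1,2]$. By homogeneity, the largest feasible $\tau$ is $\tau^*=1/F(w_0)$. The remaining variables are bounded layer by layer, starting from $\tau$ and $y_r$. By Lemma 3.3, for feasible points,
$$y_0\ge(1+s)w_0\tau\quad\Longrightarrow\quad1-\frac{\tau}{\tau^*}\ \ge\ \frac{2^{r-1}s}{1+2^{r-1}s}\ \ge\ \frac12\min[1,2^{r-1}s].\tag{5}$$

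(b) Add the row $3\tau\le2y_0$ and declare all nonzero entries uncertain. With its factors, this row reads $y_0\ge w_0\tau$ for some $w_0\in[1,2]$. Reliability forces $y_0\ge(1+\epsilon)w_0\tau$, and (5) applies.

(a) Keep the systems $\Sigma_k$ certain. Let $T=\lfloor\phi N/(2\kappa)\rfloor\ge\phi N/(4\kappa)$. Add a variable $z\ge0$ and the rows
$$\xi_i\tau\le z\quad(i=1,\dots,N),\qquad\tau\le y_0,\qquad2\tau-T(\tau-z)\le y_0.$$
Only the $\xi_i$ are uncertain. Their logarithms are independent and uniform on $[-1/\phi,0]$.

A column $u_l$ or $v_l$ contributes $O(2^l+\log r)$ to the length. The column $y_k$ contributes $O(2^k+\log r)$, and the columns $\tau,z$ contribute $O(2^r)$. Hence $L=O(2^r+N\log\phi)$.

Let $\mu=\max_i\xi_i\ge1/2$. The added rows amount to $y_0\ge w_0\tau$ with $w_0=\max[1,\,2-T(1-\mu)]$. The event $\ln\mu\ge-1/T$ has probability at least $1-e^{-\phi N/T}\ge1-e^{-2\kappa}\ge\kappa$. On this event $w_0=2-T(1-\mu)$.

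Consider a reliable solution on this event. If $\tau<\tau^*/2$, it loses more than half of the optimal value. Otherwise $\delta\le\epsilon\tau^*/8\le\epsilon\tau/4$, so
$$z\ge(1+\epsilon)\mu\tau-\delta\ge(\mu+\epsilon/4)\tau.$$
Hence $y_0\ge(1+T\epsilon/8)w_0\tau$, and (5) gives the claim. ∎

**Consequence for Theorem 2.2.** In the problem of part (a), take $\epsilon=64\kappa/(\phi N2^r)$ and $\delta\le\rho_r^{-4}$, which is at most $\epsilon/(8\rho_r^2)$. With probability at least $\kappa$ the relative price is at least $1/2$. Since the objective is nonpositive on $P$, Proposition 2.1 then forces $\epsilon K\ge1/2$. That is,
$$K\ge\frac{\phi N2^r}{128\,\kappa}.$$
This matches Theorem 2.2(b) when $2^r\ge N\log_2\phi$.

Now let $X$ be the compact set cut out by the rows without uncertain entries and by the bounds. On $X$ we have $\tau\le1/F(1)\le\rho_r^2$. With $B=\rho_r^2$ and $\delta=\rho_r^{-4}$ we obtain $\mathbf EK\ge\phi N\ln(2B/\delta)/C$. So the order in Theorem 2.2(a) is also exact once $B/\delta$ exceeds a fixed power of $\phi N$.

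### 3.3 Can the nominal solution be repaired locally?

By Theorem 3.1 it can, with high probability, if all variables have two finite bounds. For a variable whose only bound is $x_j\ge0$, however, the scale in (LRC) is $d_j=x_j^*$. Then genericity does not help.

**Theorem 3.4** *For every $r\ge6$ there is a problem with $O(r)$ variables, constraints and nonzero entries, with integer base data of $O(r^2)$ bits each, and with all nonzero entries of $A$ uncertain, which has the following property. Multiply the entries of $A$ and $c$ by arbitrary factors in $[0.99,1.01]$. The resulting problem has a unique optimal solution, and its* (LRC) *is infeasible whenever*
$$\epsilon\ge6\cdot1.4^{-r},\qquad\delta\le1,\qquad\omega\le1.$$

**Proof.** We make the optimal solution follow an orbit of a map that is expanding outside a very short interval.

Let $H=2^r$. The variables $\tau$ and $x_0$ are fixed at $1$ by their bounds. For $k=0,\dots,r-1$, take variables $p_k,y_k,x_{k+1}\ge0$ and the following rows, each multiplied by $H$:
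$$Hx_k-H\tau\le p_k,\qquad\tau-p_k\le y_k,\qquad3x_k+2y_k-2\tau\le2x_{k+1}.$$
All right hand sides $b_i$ are zero. List the variables $p_0,y_0,x_1,p_1,\dots,x_r$ as $v_1,\dots,v_{3r}$, and give $v_t$ the base cost $(8H)^{3r-t}$.

After perturbation and normalization, the rows become
$$p_k\ge H(\alpha_1x_k-\alpha_2),\qquad y_k\ge\alpha_3-\alpha_4p_k,\qquad x_{k+1}\ge\tfrac32\alpha_5x_k+\alpha_6y_k-\alpha_7.\tag{6}$$
The numbers $\alpha_1,\dots,\alpha_7$ depend on $k$ and lie in $[0.98,1.021]$.

*The optimal solution.* Each row has the form $v_t\ge g_t(v)$, where $g_t$ is affine in $v_1,\dots,v_{t-1}$ with coefficients at most $2H$ in modulus. Define recursively $v_t^*=\max[0,g_t(v^*)]$. For a feasible $v$, put
$$\Delta_t=v_t-v_t^*,\qquad e_t=v_t-\max[0,g_t(v)]\ge0,\qquad Z=\sum_tc_t|\Delta_t|.$$
We have $|\Delta_t-e_t|\le2H\sum_{s<t}|\Delta_s|$ and $\sum_{t>s}c_t\le c_s/(6H)$. Hence $\sum_tc_t|\Delta_t-e_t|\le Z/3$. This gives first $\sum_tc_te_t\ge2Z/3$, and then $\sum_tc_t\Delta_t\ge Z/3$. So $v^*$ is the unique optimal solution.

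*The orbit stays in $[1/4,7/4]$.* Suppose that $x_k^*$ lies in this interval. Let $\gamma$ be the right hand side of the third inequality of (6) at $v^*$.

- If $p_k^*=0$, then $y_k^*\ge0.98$ and $\gamma\ge1.47/4+0.98^2-1.021>1/4$.
- If $p_k^*>0$, then $x_k^*>0.95$ and $\gamma\ge1.47\cdot0.95-1.021>1/4$.
- If $y_k^*=0$, then $\gamma\le1.532\cdot1.75-0.98<7/4$.
- If $y_k^*>0$, then $p_k^*<1.05$. Since $H\ge64$, we get $x_k^*<1.06$ and $\gamma\le1.532\cdot1.06+1.021^2-0.98<7/4$.

Thus $x_{k+1}^*=\gamma\in[1/4,7/4]$.

*Corrections grow.* Suppose that $v$ is feasible for (LRC), so that $0\le v\le2v^*$. Apply the reliability condition, keeping only the term of $\tau$, and use $\epsilon H\ge6$. The first and third inequalities of (6) then have slacks at least
$$0.98\,\epsilon H-\frac1{0.99H}>5\qquad\text{and}\qquad0.98\,\epsilon-\frac1{1.98H}>\frac\epsilon2,$$
respectively.

Assume that $x_k\ge x_k^*$, as is true for $k=0$. We claim that $y_k\ge y_k^*$. This is clear if $y_k^*=0$. If $p_k^*=0$, then $p_k=0$ and $y_k\ge\alpha_3=y_k^*$. In the remaining case $0<p_k^*<1.05$, and the first slack gives $p_k>p_k^*+5>2p_k^*$, which is impossible.

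The third slack now gives
$$x_{k+1}-x_{k+1}^*\ge1.4\,(x_k-x_k^*)+\epsilon/2.$$
By induction, $x_r-x_r^*\ge1.4^{r-1}\epsilon/2>2>x_r^*$. This contradicts $v\le2v^*$. ∎

If the entries of $A$ in this problem receive independent uniform factors in $[0.99,1.01]$, then $\phi=O(1)$, $N=O(r)$ and $L=O(r^3)$. By Theorem 3.1, at $\epsilon=6\cdot1.4^{-r}$ the relative price is exponentially small with high probability. Nearly optimal reliable solutions exist, but none lies even in the 100%-neighbourhood of the nominal solution.

**Remark on the ellipsoidal counterpart.** The counterpart (RC) of [4] is less restrictive than (IRC), so our upper bounds on the price apply to it. When $|J_i|\le\Omega^2$ for all $i$, the Cauchy–Schwarz inequality shows that the two counterparts admit the same $x$; see [7] for the underlying uncertainty sets. All our examples have $|J_i|\le4$, so the lower bounds apply to (RC) for every safety parameter $\Omega\ge2$.

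**Conclusions.**

1. With generic uncertain coefficients, immunization at a small level $\epsilon$ preserves, with high probability, a slightly contracted copy of a bounded feasible set, and it has a small relative price. No assumption on sparsity, degeneracy or conditioning is needed.
2. For integer base data and a fixed confidence level, the worst relative price has exact order $\epsilon\phi NL$, as long as this quantity is small. This is a worst case over all structures, and it is far larger than the prices measured in [4]. We do not claim to predict those numbers.
3. For generic problems with bounded variables, a correction that is small relative to the bounds suffices. A correction that is small relative to the nominal values themselves may fail to exist, even at exponentially small uncertainty.
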